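# OPTIMAL BANDWIDTH SELECTION FOR A DENSITY AND ITS DERIVATIVES BY DEPENDENT DATA: THE EXACT STRONG MIXING CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernel estimation of a density, or of any of its derivatives, from a stationary sequence with strong mixing coefficients $\alpha(k)$. Nothing is assumed about joint densities, and the estimated function is only square integrable. We prove that a cross-validated bandwidth is asymptotically as good as the best bandwidth for the given sample whenever $\sum_{k=N}^{N^2}\alpha(k)\to0$. This covers all summable rates and some non-summable ones. The condition is exact: for every mixing rate that violates it, no selection rule is optimal even up to a constant factor. For summable rates the optimal bandwidth differs from the one for independent data by an explicit factor, determined by the probabilities of ties.

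**AMS Subject Classification:** 62G07, 62G20, 60G10.

## 1. INTRODUCTION

The accuracy of a kernel estimate is governed by its bandwidth. For independent data, least squares cross-validation [2, 17] selects a bandwidth whose integrated squared error (ISE) is asymptotically the smallest possible. Hall [6] proved this for smooth densities and Stone [19] for all bounded ones. Derivatives were treated in [8].

For strongly mixing data, Hart and Vieu [9] deleted neighbouring observations from the criterion. They proved optimality under smoothness assumptions, sufficiently fast mixing and a prescribed range of bandwidths; see also [7, 10]. Lerasle [11] obtained optimal selection of projection estimators under polynomial $\beta$- or $\tau$-mixing. Under $\alpha$-mixing alone, the estimator of [1] adapts up to a logarithmic factor when $\alpha(k)=O(k^{-\theta})$, $\theta>5$. For a given bandwidth much less is needed. Summability of $\alpha(k)$ controls the integrated variance [16, Chapter 1], and deviation bounds are given in [12].

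Markovich [13] studied the gamma kernel estimate of the density derivative. Her only assumption on the dependence is $\sum\alpha(k)^\upsilon<\infty$ for some $\upsilon\in(0,1)$, and she concludes that the optimal bandwidth of the independent case can be kept. Her simulations use Metropolis–Hastings chains, whose pairs have no joint density. This raises a general question: if only the mixing rate is known, when can the optimal bandwidth be found from the data?

### 1.1. Contributions of this paper

Theorem 1 answers this question for convolution kernels and derivatives of every order. It gives a necessary and sufficient condition on the mixing rate. One rule, which uses neither the rate nor the smoothness, works whenever any rule does. Corollary 1 identifies the selected bandwidth for summable rates. Optimality is proved in probability, whereas Stone's theorem is almost sure. Asymmetric kernels are not treated.

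The main step is Lemma 2, a maximal inequality over all bandwidths without logarithmic loss. Its proof borrows the low-degree approximation of the Boolean OR function from [14] and the Lindeberg method for a smoothed maximum from [4]. The necessity proof is a superefficiency argument in the spirit of [3].

### 1.2. Practical motivation

Density derivatives enter mode seeking and nonparametric filtering [13]. Simulation output and signals that stay at one value for several steps contain ties. Ties exclude assumptions on joint densities and can drive ordinary cross-validation to a zero bandwidth. Our results allow them. Data on the positive semi-axis are covered when the density, extended by zero, has a square integrable derivative. This holds for the Maxwell, Weibull and gamma examples of [13].

### 1.3. Theoretical background

Let $\{X_i\}_{i\in\mathbb Z}$ be strictly stationary and real valued, with marginal law $\mu$ and density $f$. Put $\alpha(0)=1/4$ and
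$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge k)\}.$$
Fix an integer $r\ge0$. We always assume that the weak derivative $g=f^{(r)}$ belongs to $H=L^2(\mathbb R)$. Then $f\in H$, and $\mu(A)\le\|f\|\,|A|^{1/2}$ for a set $A$ of Lebesgue measure $|A|$. A tilde denotes the Fourier transform. The constants $c,C>0$ may change from line to line.

The kernel $K$ is an even Schwartz function with $\int K=1$ and $\widetilde K(t)\ne1$ for $t\neq0$. It has a finite order $s\ge2$, the degree of its first nonzero moment of positive degree. The Gaussian kernel is an example. Let $K_h=h^{-1}K(\cdot/h)$ and
$$\hat g_h(x)=\frac1n\sum_{i=1}^nK_h^{(r)}(x-X_i),\qquad ISE(h)=\|\hat g_h-g\|^2 .$$
Write
$$b_h=K_h*g-g,\quad B(h)=\|b_h\|^2,\quad V(h)=n^{-1}h^{-2r-1},\quad R=B+V.$$
We have $|1-\widetilde K(t)|\asymp\min(|t|,1)^s$ and $|t\widetilde K'(t)|\le C|1-\widetilde K(t)|$. Plancherel's identity therefore gives
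$$B(h)\ge c\min(h,1)^{2s},\qquad \|h\partial_hb_h\|\le C\|b_h\|,\qquad B(0+)=0.\tag{1.1}$$

Let $\mu^1$ and $\mu^2$ be the empirical measures of the first and the last $\lfloor n/3\rfloor$ observations. The selected bandwidth $\hat h$ is the smallest minimizer on $[n^{-2},1]$ of
$$CV(h)=\|\hat g_h\|^2-2(-1)^r\iint K_h^{(2r)}(x-y)\,\mu^1(dx)\,\mu^2(dy).$$

We use two known results. The first is [5, Lemma 2.2]. If $Y,Y'$ are bounded elements of a separable Hilbert space, measurable with respect to a past and a future separated by a lag $k$, then
$$|E\langle Y,Y'\rangle-\langle EY,EY'\rangle|\le C\alpha(k)\|Y\|_\infty\|Y'\|_\infty.\tag{1.2}$$
Hence, for Hilbert valued $\Phi$ with $\|\Phi\|\le1$ and $P(\Phi(X_1)\ne0)\le p$,
$$E\Big\|\sum_{i=1}^l(\Phi(X_i)-E\Phi(X_i))\Big\|^2\le Cl\sum_{k=0}^{l-1}\min(\alpha(k),p).\tag{1.3}$$
Also, if complex variables $|Z_j|\le1$ depend on successive time intervals separated by lags at least $k$, then
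$$\Big|E\prod_{j=1}^LZ_j-\prod_{j=1}^LEZ_j\Big|\le CL\alpha(k).\tag{1.4}$$

The second is the little Grothendieck theorem [15, Section 5], in the following form.

**(G)** Let $\sigma$ be a random finite signed measure with $E\sigma(u)^2\le v$ for all Borel $|u|\le1$. Then there is a non-random measure $\lambda$ with $\lambda(\mathbb R)\le Cv$ such that $E\sigma(u)^2\le\int u^2d\lambda$ for all $u\in C_0(\mathbb R)$.

## 2. MAIN RESULTS

### 2.1. Stochastic error of the estimate by dependent data

Call a Lipschitz function $\phi$ *admissible* if $|\phi|+|\phi'|\le C(1+|x|)^{-3}$. For a finite signed measure $\sigma$ put
$$T_h^\phi\sigma(x)=h^{-1/2}\!\int\!\phi\Big(\frac{x-y}h\Big)\sigma(dy),\qquad D_m\sigma(x)=2^{m/2}\sigma((x,x+2^{-m}]),$$
and $\|\sigma\|_*=\sup_{m\ge0}\|D_m\sigma\|$. We write $T_h$ when $\phi=K^{(r)}$. With $\nu_n=n^{-1/2}\sum_{i\le n}(\delta_{X_i}-\mu)$,
$$\hat g_h-g=b_h+\sqrt{V(h)}\,T_h\nu_n.\tag{2.1}$$

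**Lemma 1.** *Let $\phi$ be admissible, $0\le\chi\le1$ a non-random function and $M=\lceil2\log_2n\rceil$.*

(a) *$\|T_h^\phi\sigma\|\le C(1+\sqrt h)\|\sigma\|_*$.*

(b) *For a positive measure $\lambda$ and $u\in H$, $\int\langle T_h^\phi\delta_y,u\rangle^2\lambda(dy)\le C\|u\|^2\sup_x\lambda((x,x+h])$.*

(c) *$\|\chi\nu_n\|_*\le\max_{m\le M}\|D_m(\chi\nu_n)\|+Cn^{-1/2}$. If $\alpha(k)=O(1/k)$, then $E\|\chi\nu_n\|_*^2\le C\log^2n$.*

(d) *For every sample and every $h$, $\|\hat g_h\|^2\ge c(nh)^{-2r-1}$.*

Our condition on the dependence is
$$\sum_{k=N}^{N^2}\alpha(k)\to0,\qquad N\to\infty.\tag{A}$$
It implies $k\alpha(k)\to0$, and $\sum_{n^c\le k\le n}\alpha(k)\to0$ for every $c>0$. Under (A), a set of small probability carries negligible noise at all bandwidths simultaneously.

**Lemma 2.** *Let (A) hold and $\gamma>0$. If the non-random functions $0\le\chi_n\le1$ satisfy $\mu(\chi_n>0)\le n^{-\gamma}$, then $\|\chi_n\nu_n\|_*\to0$ in probability.*

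The next lemma shows that dependence cannot reduce the noise. Define
$$\tau=1+2\sum_{k\ge1}P(X_0=X_k)\in[1,\infty].$$

**Lemma 3.** *Let $\alpha(k)=O(1/k)$, $0<\gamma<1$ and $0<v<\tau\|K^{(r)}\|^2$. With probability tending to one, $\|T_h\nu_n\|^2\ge v$ and $ISE(h)\ge vV(h)$ for all $h\in[n^{-2},n^{-\gamma}]$.*

### 2.2. Integrated squared error of the selected estimate

For a non-increasing sequence $a(k)\ge0$, let $\mathcal P(a)$ be the class of stationary sequences with $f^{(r)}\in H$ and $\alpha(k)\le a(k)$ for all $k\ge1$.

**Theorem 1.** *The following statements are equivalent.*

(i) *$\sum_{k=N}^{N^2}a(k)\to0$ as $N\to\infty$.*

(ii) *For every sequence in $\mathcal P(a)$,*
$$\frac{ISE(\hat h)}{\inf_{h>0}ISE(h)}\to1\quad\text{in probability}.$$

(iii) *There is a measurable rule $\check h_n=\check h_n(X_1,\dots,X_n)>0$ such that, for every sequence in $\mathcal P(a)$, the ratio $ISE(\check h_n)/\inf_{h>0}ISE(h)$ is bounded in probability.*

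**Remark 1.** Statement (i) holds for every summable rate and for the non-summable rate $1/(k\log k\log\log k)$. It fails for $\varepsilon/(k\log k)$, however small $\varepsilon>0$ is. When it fails, the time spent in one short interval can fluctuate enough to imitate a bump of the density. The counterexamples have $C^r$ densities supported on $[0,3]$.

### 2.3. Example: summable rates and Metropolis–Hastings chains

**Corollary 1.** *Let $\sum\alpha(k)<\infty$ and $R_\tau=B+\tau\|K^{(r)}\|^2V$. Then $\tau<\infty$ and $ISE(\hat h)/\inf_hR_\tau(h)\to1$ in probability. If also $\kappa_2=\int x^2K\ne0$ and $f^{(r+2)}\in H$, then*
$$\hat h=(1+o_P(1))\left(\frac{(2r+1)\,\tau\,\|K^{(r)}\|^2}{\kappa_2^2\,\|f^{(r+2)}\|^2\,n}\right)^{1/(2r+5)}.$$

For the kernel estimate the sample is thus worth $n/\tau$ independent observations. The bandwidth of the independent case stays optimal exactly when ties have probability zero.

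Consider a Metropolis–Hastings chain with proposal densities, and let $p(x)$ be the probability of leaving $x$. Then $P(X_0=X_k)=E(1-p(X_0))^k$, so $\tau=2E[1/p(X_0)]-1$. This agrees with the variance inflation found in [18]. For the first derivative the bandwidth must be multiplied by $\tau^{1/7}$, and $\hat h$ makes this correction automatically.

## 3. APPENDIX

### Proof of Lemma 1

(a) Let $F(x)=\sigma((-\infty,x])$ and $\omega(t)=\|F(\cdot+t)-F\|$. The function $\omega$ is even, continuous and subadditive, and $\omega(2^{-m})\le2^{-m/2}\|\sigma\|_*$. The binary expansion of $t>0$ gives $\omega(t)\le C(\sqrt t+t)\|\sigma\|_*$. Apply Minkowski's inequality to
$$T_h^\phi\sigma(x)=h^{-1/2}\int\phi'(z)\{F(x-hz)-F(x)\}\,dz.$$

(b) Integrate the bound $\langle T_h^\phi\delta_y,u\rangle^2\le\|\phi\|_1\int|\phi((x-y)/h)|\,u(x)^2dx$ against $\lambda$.

(c) For a positive measure, $\|D_m\sigma\|^2=\iint(1-2^m|x-y|)_+\,d\sigma\,d\sigma$ is non-increasing in $m$. Apply this to the empirical part of $\chi\nu_n$ and to its mean. For $m\ge M$ we get
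$$\|D_m(\chi\nu_n)\|\le\|D_M(\chi\nu_n)\|+2\sqrt n\|D_M\mu\|,$$
and $\|D_M\mu\|\le2^{-M/2}\|f\|$. The moment bound follows by summing (1.3) over $m\le M$.

(d) Let $S(t)=\sum_je^{itX_j/h}$, and choose $t_0$ with $\widetilde K\ge1/2$ on $[-t_0,t_0]$. Positivity of the Fejér kernel gives $\int_{-t_0}^{t_0}|S|^2\ge t_0n$. The set $|t|\le t_0/(4n)$ contributes at most $t_0n/2$. Hence $\int t^{2r}\widetilde K^2|S|^2\ge cn^{1-2r}$. This integral equals $2\pi n^2h^{2r+1}\|\hat g_h\|^2$. ∎

### Proof of Lemma 2

Put $D\sigma=(D_m\sigma)_{m=0}^M\in H^{M+1}$. On this space $\|y\|$ is the Hilbert norm and $|y|=\max_m\|y_m\|$. Note that $|D\sigma|\le\|\sigma\|_{TV}$. By Lemma 1(c) it suffices to show that $|D(\chi_n\nu_n)|\to0$ in probability.

*Step 1: a Gaussian bound.* Let $\sigma$ be as in (G), and let $\Gamma$ be centred Gaussian with covariance $E[D\sigma\otimes D\sigma]$. We claim that
$$E|\Gamma|\le C\sqrt v.\tag{3.1}$$
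Let $W$ be Gaussian white noise with intensity $\lambda$. For $u\in H^{M+1}$ the function $x\mapsto\langle u,D\delta_x\rangle$ lies in $C_0$. So the covariance of $DW$ dominates that of $\Gamma$, and $E|\Gamma|\le E|DW|$ by Jensen's inequality.

Let $Q_m(z)$ be the sum of $W(I)^2$ over the dyadic intervals $I$ of length $2^{-m}$ shifted by $z$. Then $\|D_mW\|^2=\int_0^1Q_m(z)\,dz$. Changing the sign of $W$ on one interval of level $m+1$ preserves its law and all $Q_{m'}(z)$ with $m'>m$. Hence $Q_m(z)$ is a reverse martingale, as in Lévy's theorem on quadratic variation. Doob's inequality gives
$$E\sup_mQ_m(z)\le2(EQ_0(z)^2)^{1/2}\le2\sqrt3\,\lambda(\mathbb R).$$
Integration in $z$ proves (3.1).

*Step 2: passage to independent blocks.* For a time interval $I$ of length $|I|\le n$ put $\xi_I=\chi_n\sum_{i\in I}(\delta_{X_i}-\mu)$. By (A), $\varepsilon_n=\sum_{k<n}\min(\alpha(k),n^{-\gamma})\to0$. By (1.3),
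$$\sup_{|u|\le1}E\xi_I(u)^2\le C|I|\varepsilon_n,\qquad E\|D\xi_I\|^2\le C|I|\log n.\tag{3.2}$$
Let $q=\lfloor n^{0.4}\rfloor$ and $Q=q\lfloor n^{0.12}\rfloor$. Cut the sample into $2L$ blocks of length $Q$ and a remainder shorter than $2Q$. The remainder is negligible by (3.2). By stationarity it suffices to treat $S=n^{-1/2}\sum D\xi_I$, summed over the odd blocks. Let $S^*$ be the same sum for independent copies of these blocks.

By (1.4), the characteristic functionals of $S$ and $S^*$ differ by at most $CL\alpha(Q)\le Cn^{-0.04}$. Averaging over finite-dimensional Gaussian arguments and passing to the limit, we get
$$\Big|Ee^{-\sum t_m\|S_m\|^2}-Ee^{-\sum t_m\|S^*_m\|^2}\Big|\le Cn^{-0.04}\quad\text{for all }t_m\ge0.\tag{3.3}$$

Fix $\eta>0$. Put $p=\lceil\log M\rceil$, $d=\lceil M^{3/4}\rceil$ and
$$x(y)=\frac1{M+1}\sum_{m=0}^M\big(1-e^{-\|y_m\|^2/\eta^2}\big)^p\in[0,1].$$
If $|y|\le\eta/4$, then $x(y)\le16^{-p}\le M^{-2}$. If $|y|\ge2\eta$, then $x(y)\ge cM^{-1.1}$.

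Define a polynomial of degree $d-1$ by $P_d(\sin^2\theta)=\sin^2(d\theta)/(d\sin\theta)^2$. On $[0,1]$ it satisfies $0\le P_d\le1$ and
$$1-2d^2x\le P_d(x)\le(d^2x)^{-1}.$$
The lower bound follows from $P_d(0)=1$ and Markov's derivative inequality. The absolute values of the coefficients of $P_d$ sum to at most $C^d$.

Thus $P_d(x(y))$ is uniformly $1-o(1)$ for $|y|\le\eta/4$ and $o(1)$ for $|y|\ge2\eta$. It is a linear combination of the exponentials in (3.3), with total absolute weight at most $(C2^p)^d=n^{o(1)}$. Therefore
$$P(|S|<2\eta)\ge P(|S^*|\le\eta/4)-o(1).$$
It remains to prove that $E|S^*|\to0$.

*Step 3: splitting one block.* Let $\xi$ be the measure of one block. Cut the block into pieces of length $q$, and call a piece $I$ bad if $|D\xi_I|>n^{0.36}$. By (3.2) this has probability $p_0\le Cn^{-0.32}\log n$. Let $Z$ be the number of bad pieces, and put
$$\xi'=1_{\{Z\ge6\}}\sum_{I\text{ bad}}\xi_I,\qquad\xi''=\xi-\xi'.$$
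Then $|D\xi''|\le n^{0.48}+10q$ and $\|\xi'\|_{TV}\le2qZ1_{\{Z\ge6\}}$.

If $Z\ge6$, at least $Z^2/2$ ordered pairs of bad pieces are neither equal nor adjacent. Two pieces with $j\ge1$ pieces between them are both bad with probability at most $p_0^2+\alpha(jq)$. Hence
$$E\|\xi'\|_{TV}^2\le CQ^2p_0^2+CQq\sum_{j=1}^{Q/q}\alpha(jq)\le CQ\Big(Qp_0^2+\sum_{q/2\le k\le Q}\alpha(k)\Big)=o(Q).\tag{3.4}$$
Together with (3.2) this yields
$$\sup_{|u|\le1}E\xi''(u)^2=o(Q),\qquad E\|D\xi''\|^2\le CQ\log n.\tag{3.5}$$

*Step 4: the independent sum.* Let $(\xi_j',\xi_j'')$, $j\le L$, be independent copies of $(\xi',\xi'')$. Let $\zeta_j$ be independent standard normal multipliers. By symmetrization, $E|S^*|\le C(E|S'|+E|S''|)$, where
$$S'=n^{-1/2}\sum_j\zeta_jD\xi_j',\qquad S''=n^{-1/2}\sum_j\zeta_jD\xi_j''.$$
Given the blocks, $S'$ is Gaussian, and (3.1) applies with $v=n^{-1}\sum_j\|\xi'_j\|_{TV}^2$. So $E|S'|\to0$ by (3.4).

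Let $\Gamma$ be centred Gaussian with the covariance of $S''$. By (3.1) and (3.5), $E|\Gamma|\to0$. With $\beta=\log n$ put
$$F(y)=\beta^{-1}\log\sum_{m=0}^M\exp\sqrt{1+\beta^2\|y_m\|^2}.$$
Then $0\le F(y)-|y|\le(1+\log(M+1))/\beta\to0$, and the third derivative of $F$ is bounded by $C\beta^2$. Replace the summands of $S''$ one at a time by Gaussian ones with the same covariance. Taylor's formula, (3.5) and the bound $\|D\xi''\|\le Cn^{0.48}\sqrt{\log n}$ give
$$|EF(S'')-EF(\Gamma)|\le C\beta^2Ln^{-3/2}\,n^{0.48}\,Q\log^{3/2}n=O(n^{-0.02}\log^{7/2}n).$$
Hence $E|S''|\to0$. ∎

### Proof of Lemma 3

Fix $v<v_1<v_2<v_3<\tau\|K^{(r)}\|^2$. We first show that for large $n$, uniformly in $h\le n^{-\gamma}$ and non-random $z\in H$,
$$P\Big(\Big\|\sum_{i\le n}T_h\delta_{X_i}-z\Big\|^2\le v_1n\Big)\le n^{-c}.\tag{3.6}$$

*Step 1: a projection.* Take a large constant $k_0$ and put $k_{j+1}=2k_j+\lceil k_j^{1/4}\rceil$. Let $k$ be the last term not exceeding $n^{0.85}$. By (1.3), the covariance operator of $\sum_{i\le k}T_h\delta_{X_i}$ has trace at most $Ck\log n$. So at most $Cn^{\gamma/4}\log n$ of its eigenvalues exceed $kn^{-\gamma/4}$.

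By Lemma 1(b), $E\langle T_h\delta_{X_1},u\rangle^2\le Cn^{-\gamma/2}$ for unit vectors $u$. Let $\Pi$ be the projection onto a sufficiently large finite set of the remaining vectors of an eigenbasis. Put $S_l=\sum_{i\le l}\Pi T_h\delta_{X_i}$. Then, uniformly in $h$,
$$E\|(1-\Pi)T_h\delta_{X_1}\|^2\to0,\qquad\|\operatorname{Cov}S_k\|_{op}\le kn^{-\gamma/4}.\tag{3.7}$$

*Step 2: a truncated variance.* Let $\varphi_l$ be the characteristic function of $S_l$, and $S_l'$ an independent copy of $S_l$. Let $G$ be a standard Gaussian vector in the range of $\Pi$. Put
$$\Psi_l(A)=A^2E\big[1-e^{-\|S_l-S_l'\|^2/2A^2}\big]=A^2E\big[1-|\varphi_l(G/A)|^2\big].$$
This is non-decreasing in $A$. The function $x\mapsto A(1-e^{-x^2/2A^2})^{1/2}$ is 1-Lipschitz. So deleting $j$ summands changes $\Psi_l^{1/2}$ by at most $Cj$.

Let $l=k_j$ and $A=l^{9/16}$. Delete the middle $\lceil l^{1/4}\rceil$ terms of $S_{k_{j+1}}$. By (1.4), the characteristic function of the rest is within $Cl^{-1/4}$ of $\varphi_l^2$. With $w=1-|\varphi_l(G/A)|^2$ we have
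$$1-|\varphi_l(G/A)|^4=2w-w^2,\qquad w\le A^{-2}\langle G,(\operatorname{Cov}S_l)G\rangle.$$
By (1.3), $A^2Ew^2\le C(l\log l)^2/A^2$. Both errors in $\Psi$ are therefore $O(l^{7/8}\log^2l)$. For $\rho_l=\Psi_l(l^{9/16})^{1/2}$ we obtain
$$\rho_{k_{j+1}}\ge\sqrt2\,\rho_{k_j}-Ck_j^{0.45}.$$
Since $2^jk_0\le k_j\le2^jk_0(1+Ck_0^{-3/4})$, iteration gives
$$\rho_k/\sqrt k\ge(1-Ck_0^{-3/4})\,\rho_{k_0}/\sqrt{k_0}-Ck_0^{-0.05}.$$

As $h\to0$, $\langle T_h\delta_x,T_h\delta_y\rangle\to\|K^{(r)}\|^21_{\{x=y\}}$. For fixed $k_0$, (3.7) therefore gives $\|S_{k_0}-S_{k_0}'\|^2\to\|K^{(r)}\|^2(Z+Z')$ in probability. Here $Z$ counts the ordered pairs $i,j\le k_0$ with $X_i=X_j$, and $Z'$ is an independent copy. By the ergodic theorem, $\liminf_{k_0\to\infty}Z/k_0\ge\tau$ almost surely. By Fatou's lemma we can thus fix $k_0$ so that, for large $n$,
$$\Psi_k(A)\ge v_3k\quad\text{for all }A\ge k^{9/16}.\tag{3.8}$$

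*Step 3: proof of (3.6).* Take $A^2=n/(\kappa\log n)$ with a small constant $\kappa>0$. Then $A\ge k^{9/16}$ for large $n$. Put
$$\Theta(G)=A(1-|\varphi_k(G/A)|^2)^{1/2}=\tfrac A{\sqrt2}\big\|1-e^{i\langle G,S_k-S_k'\rangle/A}\big\|_{L^2(P)}.$$
By (3.7), its squared Lipschitz constant is at most $kn^{-\gamma/4}$. The Gaussian Poincaré inequality and (3.8) give $P(\Theta^2<v_2k)\le Cn^{-\gamma/4}$.

Cut the sample into $L\sim n/k$ blocks of length $k$, each followed by a gap of length $\lceil k^{1/4}\rceil$, and a remainder. Delete the gaps and use (1.4). This gives
$$Ee^{-\|S_n-\Pi z\|^2/2A^2}\le E|\varphi_n(G/A)|\le Ee^{-L\Theta^2/2A^2}+CL(k^{-1/4}+k^{1/4}/A).$$
The right side is at most $n^{-\kappa v_2/2+o(1)}+Cn^{-\gamma/4}+Cn^{-1/20}$. By Markov's inequality, the probability in (3.6) is at most $n^{\kappa v_1/2}$ times this bound. A small $\kappa$ proves (3.6).

*Step 4: all bandwidths.* Let $Y_h$ be either $T_h\nu_n$ or $T_h\nu_n+b_h/\sqrt{V(h)}$. By (3.6), with probability tending to one, $\|Y_h\|^2>v_1$ on a grid of mesh $\log^{-3}n$ in $\log h$.

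For Schwartz $\phi$ we have $h\partial_hT_h^\phi=T_h^{-\phi/2-x\phi'}$. So (1.1) and Lemma 1(a),(c) give, with probability tending to one,
$$\|h\partial_hY_h\|\le C(\log^2n+\|Y_h\|)\quad\text{for all }h\le1.$$
By Gronwall's inequality, $\|Y_h\|^2\ge v$ between the grid points. ∎

### Proof of Theorem 1

The implication (ii)⇒(iii) is trivial.

**(i)⇒(ii).** *Step 1: reduction.* By Lemma 1(d), $ISE(h)\ge cn$ for $h<n^{-2}$ and large $n$. By (1.1), (2.1) and Lemma 1(a),(c), $\inf_{h>1}ISE(h)\ge c$ with probability tending to one. For each fixed $h$, $ISE(h)\to B(h)$ in probability, and $B(0+)=0$. So we may restrict the infimum in (ii) to $[n^{-2},1]$. All $o_P$ terms below are uniform on this interval. Let $h_0$ minimize $R$ on it.

Put $\nu^0=\nu_n$, $\nu^j=\sqrt n(\mu^j-\mu)$ for $j=1,2$, and $\nu=\nu^1+\nu^2-\nu^0$. With $W=(-1)^rK^{(2r)}$ define
$$U_h(\sigma,\sigma')=\iint W\Big(\frac{x-y}h\Big)\sigma(dx)\sigma'(dy),\qquad\Lambda(h)=\sqrt{V(h)}\,\langle T_h\nu,g\rangle.$$
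Expanding the squares gives
$$CV(h)-ISE(h)+\|g\|^2=-2V(h)U_h(\nu^1,\nu^2)-2\Lambda(h).\tag{3.9}$$
Convolutions with $K_h$ and $K_{h_0}$ are self-adjoint and commute. Hence
$$\Lambda(h)-\Lambda(h_0)=\sqrt{V(h_0)}\,\langle T_{h_0}\nu,b_h\rangle-\sqrt{V(h)}\,\langle T_h\nu,b_{h_0}\rangle.\tag{3.10}$$
We shall prove that
$$\sqrt{V(h')}\,\langle T_{h'}\nu^j,b_{h''}\rangle=o_P(R(h)),\qquad V(h)U_h(\nu^1,\nu^2)=o_P(R(h)),\tag{3.11}$$
where $j=0,1,2$ and $(h',h'')$ is any of $(h,h)$, $(h,h_0)$, $(h_0,h)$.

Note that $V(h')B(h'')\le R(h)^2$. Also $W=(W-W'')*\psi$ with the admissible function $\psi(x)=e^{-|x|}/2$. Therefore
$$U_h(\sigma,\sigma')=\langle T_h^{W-W''}\sigma,\,T_h^\psi\sigma'\rangle.\tag{3.12}$$
Let $\gamma=1/(4s+4r+2)$. By (1.1), $V\le Cn^{-1/2}R$ on $[n^{-\gamma},1]$. So Lemma 1(a),(c) proves the first claim in (3.11) when $h'\ge n^{-\gamma}$, and the second when $h\ge n^{-\gamma}$. We now treat the smaller bandwidths.

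*Step 2: removing a small set.* By (1.3) and (G), there is a measure $\lambda$ of mass at most $C\log n$ with $E\nu^j(u)^2\le\int u^2d\lambda$ for $j=0,1,2$ and $u\in C_0$. Cut $\mathbb R$ into cells of length $n^{-\gamma}$. At most $Cn^{\gamma/2}\log n$ cells have $\lambda$-mass above $n^{-\gamma/2}$. Take a continuous $0\le\chi\le1$ that equals one on these cells and vanishes at distance more than $n^{-\gamma}$ from them.

Then $\mu(\chi>0)\le n^{-\gamma/5}$ for large $n$, and Lemma 2 gives
$$\|\chi\nu^j\|_*=o_P(1).\tag{3.13}$$
Put $\bar\nu^j=(1-\chi)\nu^j$. Lemma 1(b), applied to $(1-\chi)^2\lambda$, gives for admissible $\phi$
$$E\langle T_h^\phi\bar\nu^j,u\rangle^2\le Cn^{-\gamma/2}\|u\|^2,\qquad h\le n^{-\gamma}.\tag{3.14}$$

*Step 3: proof of (3.11).* Let $u_h=b_h/\|b_h\|$, so that $\|h\partial_hu_h\|\le C$ by (1.1). By (3.13), $\langle T_{h'}(\chi\nu^j),u_{h''}\rangle=o_P(1)$. For $Z(h)=\langle T_{h'}\bar\nu^j,u_{h''}\rangle$, (3.14) gives
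$$E|Z(h)|+E|hZ'(h)|\le Cn^{-\gamma/4}.$$
The range of $\log h$ has length $O(\log n)$. Integrating $Z'$ gives $E\sup|Z|\to0$, which proves the first claim.

For the second claim write
$$U_h(\nu^1,\nu^2)=U_h(\chi\nu^1,\chi\nu^2)+U_h(\bar\nu^1,\nu^2)+U_h(\chi\nu^1,\bar\nu^2).$$
The first term is $o_P(1)$ by (3.12) and (3.13). The events $\mathcal E_j=\{\|\chi\nu^j\|_*+\|\bar\nu^j\|_*\le\log^2n\}$ have probability tending to one. They depend on the first and the last third of the sample, respectively.

By (3.12), each of the other two terms, multiplied by $1_{\mathcal E_1}1_{\mathcal E_2}$, has the form $\langle Y_1,Y_2\rangle$. Here $Y_j$ depends on $\mu^j$ only and $\|Y_j\|\le C\log^2n$. By (3.14), one of the operators $\Sigma_j=E[Y_j\otimes Y_j]$ has norm at most $Cn^{-\gamma/2}$. Apply (1.2) to $Y_1\otimes Y_1$ and $Y_2\otimes Y_2$:
$$E\langle Y_1,Y_2\rangle^2\le\operatorname{tr}(\Sigma_1\Sigma_2)+C\alpha(\lfloor n/3\rfloor)\log^8n\le Cn^{-\gamma/2}\log^4n.$$
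The same bound holds for $h\partial_hU_h$, in which $W$ is replaced by $-xW'(x)$. Integration in $\log h$ completes the proof of (3.11).

*Step 4: conclusion.* By (2.1) and (3.11),
$$ISE(h)=B(h)+V(h)\|T_h\nu_n\|^2+o_P(R(h)).\tag{3.15}$$
Use Lemma 3 for $h\le n^{-\gamma}$, and $V=o(R)$ otherwise. With probability tending to one, $ISE\ge cR$ on the whole interval. Now (3.9)–(3.11) give
$$CV(h)+\|g\|^2+2\Lambda(h_0)=(1+o_P(1))\,ISE(h)$$
uniformly in $h$. This proves (ii).

**(iii)⇒(i).** Suppose that (i) fails and that $\check h_n$ satisfies (iii). Then $a(k)>0$ for all $k$.

*Step 1: the processes.* The interval $[N,N^2]$ is covered by six intervals of the form $[x,x^{9/8}]$. Hence there are $c_0\in(0,1)$ and integers $n_j\to\infty$ such that
$$\sum_{l\in\mathcal L_j}a(l)\ge8c_0,\qquad\mathcal L_j=\mathbb N\cap[n_j^{0.4},n_j^{0.46}].$$
Pass to a subsequence with $n_1$ large, $n_{j+1}\ge e^{n_j}$ and $\sum_{i>j}n_i^{-0.4}\le\min(a(n_j)/8,1/n_j)$.

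For $l\in\mathcal L_j$ put $w_l=\kappa_j\{a(l)-a(l+1)1_{\{l+1\in\mathcal L_j\}}\}$, with $\kappa_j$ chosen so that $\sum_{\mathcal L_j}lw_l=c_0$. Summation by parts shows that $\kappa_j\le1/8$. Put $w_l=0$ for all other $l$. Then
$$m_j:=\sum_{l\in\mathcal L_j}w_l\le n_j^{-0.4},\qquad\sum_{l>k}w_l\le\min(a(k)/4,\,2/k).$$

Let $\vartheta=(\vartheta_j)$ with $0\le\vartheta_j\le j$. For each integer time and each $l\in\mathcal L_j$, start an independent Poisson number of *spells of type $j$*, with mean
$$\frac{w_l}l\Big(1+\frac{\vartheta_jl}{\sqrt{n_j}}\Big)\le\frac{2w_l}l.$$
Each such spell covers $l$ consecutive times. Let $J_i$ be the smallest type covering time $i$, with $J_i=0$ if there is none. Put $\pi_j^\vartheta=P_\vartheta(J_0=j)$.

Take $C^\infty$ densities $f_0$ and $\psi$, supported on $[0,3]$ and $[0,1]$, with $f_0\ge1/4$ on $[1,2]$. For $j\ge1$ put
$$\delta_j=n_j^{-1/(2r+3)},\qquad\psi_j(x)=\delta_j^{-1}\psi((x-1)/\delta_j).$$
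Using the weights at $\vartheta=0$, define $\psi_0=(f_0-\sum_{j\ge1}\pi_j^0\psi_j)/\pi_0^0$. This is a density, because $\pi_j^0\|\psi_j\|_\infty\le Cn_j^{-1/15}$. Given $(J_i)$, draw the $X_i$ independently with densities $\psi_{J_i}$. For $\vartheta=0$ the marginal density is $f_0$.

Deleting the spells started at times $\le0$ makes the future independent of the past. It changes the sequence at times $\ge k$ with probability at most $2\sum_{l>k}w_l$. So the stationary sequence $(J_i,X_i)$ satisfies
$$\alpha(k)\le4\sum_{l>k}w_l\le\min(a(k),8/k).\tag{3.16}$$

Let $\vartheta'$ be obtained from $\vartheta$ by raising $\vartheta_j$ from $0$ to $t$, and put $\Delta=tc_0/\sqrt{n_j}$. The weights $\pi_i$ with $1\le i<j$ are unchanged. Those with $i=0$ or $i>j$ are multiplied by $e^{-\Delta}$. Hence the marginal densities satisfy
$$f_{\vartheta'}=e^{-\Delta}f_\vartheta+(1-e^{-\Delta})\Big\{\sum_{1\le i<j}\pi_i^\vartheta\psi_i+\Big(1-\sum_{1\le i<j}\pi_i^\vartheta\Big)\psi_j\Big\}.\tag{3.17}$$
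The added term has $C^r$ norm $O(j\delta_j^{1/2})$, which is summable in $j$. So every $f_\vartheta$ is $C^r$, and all these processes belong to $\mathcal P(a)$. If $\vartheta$ has finite support, then $f_\vartheta$ is $C^\infty$.

*Step 2: the rule must choose a large bandwidth.* Choose $c_1>0$ with $|\widetilde\psi|\ge1/2$ on $[c_1,2c_1]$. Choose $A$ with $|\widetilde K|\le1/2$ on $[Ac_1,\infty)$. Fix a finitely supported $\vartheta$ and $t\ge1$. Let $j\to\infty$, and write $n=n_j$, $\delta=\delta_j$. Note that $V(\delta)=\delta^2$.

Under $P_\vartheta$, smoothness and (1.3) give
$$ISE(n^{-1/(2r+5)})=O_P(n^{-4/(2r+5)}\log n)=o_P(\delta^2).$$
By Lemmas 3 and 1(d), $\inf_{h\le A\delta}ISE(h)\ge c\delta^2$ with probability tending to one. So (iii) forces $P_\vartheta(\check h_n\le A\delta)\to0$.

Among spells of type $j$, only those started in $(-n,n]$ affect the sample. The likelihood ratio of their counts under $\vartheta'$ and $\vartheta$ has second moment
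$$\exp\Big(2n\sum_{l\in\mathcal L_j}\frac{w_l}l\cdot\frac{t^2l^2}n\Big)=e^{2t^2c_0}.$$
By the Cauchy–Schwarz inequality,
$$P_{\vartheta'}(\check h_n\le A\delta)\to0.\tag{3.18}$$

*Step 3: a large bandwidth is bad under $\vartheta'$.* In this step $j$ is large, and the constants do not depend on $t$ or $\vartheta$. By (1.3), $E|\widetilde\nu_n(\omega)|^2\le C\log n$ for all $\omega$. We claim that
$$E|\widetilde\nu_n(\omega)|^2\le C\quad\text{for }|\omega|\ge\delta^{-1/2}.\tag{3.19}$$
The conditional variance given $(J_i)$ is at most one. It remains to bound the variance of $n^{-1/2}\sum_i\widetilde\psi_{J_i}(\omega)$.

For $1\le i<j$ we have $\delta_i\ge1/\log n$, so $|\widetilde\psi_i(\omega)|\le n^{-c}$. The same bound for $i=0$ follows from the definition of $\psi_0$. By (1.3), the terms with $J_i<j$ have total variance $o(1)$. By (1.3) and (3.16), the terms with $J_i\ge j$ have total variance at most
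$$C\sum_{k<n}\min(\alpha(k),n^{-0.4})\le C\Big(1+c_0+n\sum_{i>j}m_i\Big)\le C.$$
This proves (3.19).

By (3.17), $\|f_{\vartheta'}^{(r+2)}\|\le Ct/\delta$. With $u=t^{-2/(2r+5)}$, the bound $\|b_h\|\le Ch^2\|f^{(r+2)}\|$ and (3.19) give
$$E\,ISE(u\delta)\le C(t^2u^4+u^{-2r-1})\delta^2=2Ct^2u^4\delta^2.$$

On the band $\omega\in[c_1/\delta,2c_1/\delta]$, (3.17) gives $|\widetilde f_{\vartheta'}|\ge ct/\sqrt n$. For $h>A\delta$ we have $|\widetilde K(h\omega)|\le1/2$ on this band. Restricting Plancherel's identity to the band yields
$$\inf_{h>A\delta}ISE(h)^{1/2}\ge ct\delta-\Xi,\qquad\Xi^2=\frac1n\int_{c_1/\delta}^{2c_1/\delta}\omega^{2r}|\widetilde\nu_n(\omega)|^2d\omega.$$
By (3.19), $E\Xi^2\le C\delta^2$.

Now use (3.18) and Markov's inequality. For large $t$, and then all large $j$,
$$P_{\vartheta'}\Big(ISE(\check h_{n_j})>c\,t^{8/(2r+5)}\inf_hISE(h)\Big)>\tfrac12.\tag{3.20}$$

*Step 4: one fixed process.* Inequality (3.20) persists under any change of the coordinates beyond a sufficiently large index. Indeed, such changes move the law of $(X_1,\dots,X_{n_j})$ arbitrarily little in total variation, and $f^{(r)}$ arbitrarily little in $H$. For each sample, the strict inequality inside (3.20) is an open condition on $f^{(r)}$. So Fatou's lemma applies.

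Starting from $\vartheta=0$, apply (3.20) repeatedly with $t\to\infty$, each time at a sufficiently large new index. The resulting $\vartheta$ defines one process in $\mathcal P(a)$ whose ratio is not bounded in probability. This contradicts (iii). ∎

### Proof of Corollary 1

We have $E\|T_h\nu_n\|^2=\sum_{|k|<n}(1-|k|/n)c_k(h)$, where
$$c_k(h)=E\langle T_h\delta_{X_0},T_h\delta_{X_k}\rangle-\|T_h\mu\|^2.$$
By (1.2), $|c_k(h)|\le C\alpha(|k|)$. As $h\to0$, $c_k(h)\to\|K^{(r)}\|^2P(X_0=X_k)$. Hence $\tau<\infty$.

A minimizer $h_\tau$ of $R_\tau$ tends to zero. By dominated convergence, $E\,ISE(h_\tau)\sim R_\tau(h_\tau)$. On the other hand, (3.15) and Lemma 3 give $ISE\ge(1-o_P(1))R_\tau$ uniformly on $[n^{-2},1]$. Together these imply $ISE(h_\tau)/R_\tau(h_\tau)\to1$ in probability.

By Theorem 1, both $ISE(\hat h)$ and $R_\tau(\hat h)$ then equal $(1+o_P(1))R_\tau(h_\tau)$. The formula for $\hat h$ follows from $B(h)\sim h^4\kappa_2^2\|f^{(r+2)}\|^2/4$. ∎
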